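# Globally Optimal Alternating Methods for AC Optimal Power Flow with Unit Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling generators under alternating current power flow and contingency constraints (SCUC-ACOPF) leads to nonconvex mixed-integer programs that are usually treated by decomposition. Brun et al. (2025) alternate between one nonlinear program per period and one mixed-integer linear program per device, and prove that limit points are partial optima when these subproblems are solved globally. We strengthen this guarantee to global optimality. We first analyze their method sharply: its copy residual has order $1/\rho$ in the penalty $\rho$, which improves their bound of order $1/\sqrt\rho$, yet the method can return the worst schedule for every choice of penalties. We then add prices and a rule for branching on the penalty centers. The resulting method keeps the decomposition, solves each subproblem once per iteration, and has no master problem. It converges to a certified global optimum on every instance. For almost every perturbation of costs and loads, it certifies a gap of $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, and this order is optimal in a subproblem oracle model.

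## 1 Introduction

Grid operators must decide which generators to run and how much each should produce, subject to the physics of the transmission network. Commitment logic and ramping limits tie the time periods together, while the nonconvex AC power flow equations tie the devices together. The resulting problem, SCUC-ACOPF, is generally too large to be solved in one piece.

Brun et al. (2025) separate the two kinds of coupling by copying variables and applying a penalty alternating direction method (pADM). Their Theorem 1 bounds the disagreement between the copies by $O(\rho^{-1/2})$. Their main convergence result, Theorem 2, states that every limit point is a *partial optimum* if the penalties diverge and the subproblems are solved globally. At such a point, neither block of variables can be improved while the other is held fixed. However, fixing one block also fixes every commitment and injection through the copy constraints, so this property says nothing about the quality of those decisions. We show that the same decomposition supports a guarantee of global optimality, together with a rate.

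### 1.1 Literature Review

Geißler et al. (2017) analyze the pADM with an inner loop for each penalty value and obtain partial optimality results. Under various regularity assumptions, stationary points are reached by penalty decomposition (Kanzow and Lapucci 2023), by variants of ADMM (Sun and Sun 2023, Yuan 2025), and by proximal splitting with vanishing steps (Atenas and Solodov 2026). These results do not bound the gap to the global optimum.

Liu et al. (2019) solve unit commitment with AC constraints globally by refining a mixed-integer master problem. The closest alternating methods are those of Sun et al. (2024) for two-block mixed-integer linear programs (MILPs), which build on the nonconvex cuts of Ahmed et al. (2022) and Zhang and Sun (2022). Their Corollary 3.3 gives $O(\varepsilon^{-d})$ iterations for $d$ linking variables. The cuts accumulate in one block, and in our setting they would couple all devices.

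Branching with Lagrangian bounds preserves separability (Dür and Horst 1997, Carøe and Schultz 1999). It is well known that bounds with second-order accuracy lead to logarithmically many nodes near a nondegenerate minimizer (Du and Kearfott 1994, Dym 2020). For decomposition methods, Robertson et al. (2025) obtain such accuracy from optimal multipliers and smooth value functions. Here the value functions are nonsmooth, the multipliers need not be unique, and no dual problem is solved to optimality.

We borrow several other ideas. The progress estimate for our price step follows the surrogate gradient argument of Zhao et al. (1999), and our growth inequality is a form of the augmented Lagrangian saddle condition of Rockafellar (1974). Obtaining regularity by perturbing a semialgebraic problem follows Drusvyatskiy et al. (2016). Corollary 1 uses quadratic convexification, as in Adjiman et al. (1998).

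### 1.2 Contributions

Our results are the following:

1. For the unmodified pADM, we improve the residual bound to the sharp order $1/\rho$ and characterize the penalty schedules that guarantee convergence of the iterates (Theorem 1);
2. We give a branching pADM whose limit points are global optima, under a weaker accuracy requirement on the subproblems than that of Brun et al. (Theorem 2). With additional copied variables, stationary solutions of the nonlinear subproblems suffice (Corollary 1);
3. We prove that its certified gap decreases linearly for almost every perturbation of costs and loads (Theorem 3). To our knowledge, no earlier alternating method for this problem class has a linear rate to a certified global optimum; and
4. We prove a lower bound with the same dependence on the accuracy (Theorem 4).

Our iteration bounds are exponential in the number of copied variables. They are convergence guarantees, and we make no claim about running time at industrial scale.

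Section 2 sets up the model, and Section 3 treats the basic pADM. Sections 4 and 5 develop the branching method and its rate, and Section 6 gives closing remarks. Proofs are collected in the appendix.

## 2 The SCUC-ACOPF Model

We write the copy-constrained model of Brun et al. (2025, Section 3) as a minimization problem. Norms without a subscript are Euclidean.

### 2.1 Network and Device Blocks

The *network block* has two groups of variables. The vector $w\in\mathcal W$ holds device injections, reserves, relaxed commitments, and relaxed shunt steps. The vector $z\in\mathcal Z$ holds voltage magnitudes and branch flows that obey the AC equations. Their cost is
$$F(w,z):=P(w)+H(Aw,z).$$
Here $P$ is the reserve cost, $Aw\in\mathbb R^m$ lists the nodal net injections and shunt steps, and $H$ sums the balance, branch, and contingency penalties. A matrix $E$ extracts the copied variables $x=Ew\in\mathbb R^d$, and we set $\mathcal Y:=E\mathcal W$.

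The *device block* chooses a schedule $y\in\mathcal X\subset\mathbb R^d$ that satisfies the commitment, injection, ramping, and integrality constraints. Its cost net of utility is $g(y)$. The full problem is
$$\Phi^*:=\min\{F(w,z)+g(y): w\in\mathcal W,\ z\in\mathcal Z,\ y\in\mathcal X,\ Ew=y\}.\tag{COPY}$$
The network block separates by period, and the device block separates by device. With
$$f(x):=\min\{F(w,z):w\in\mathcal W,\ z\in\mathcal Z,\ Ew=x\},$$
problem (COPY) amounts to minimizing $\Phi:=f+g$ over $\mathcal X$.

### 2.2 Assumptions

Appendix A.1 derives the following properties from the assumptions of Brun et al. They place no new restriction on the model.

**Assumption 1.**

1. $\mathcal W$ is a polytope, and $P$ is convex, piecewise linear, and $L_P$-Lipschitz;
2. $\mathcal Z$ is nonempty, compact, and semialgebraic, $H$ is continuous and semialgebraic, and each $H(\cdot,z)$ is convex and $L_H$-Lipschitz on $\mathbb R^m$;
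3. $\mathcal X$ is a nonempty finite union of polytopes, called *pieces*, one for each feasible value of the integer coordinates, and $g$ is convex and piecewise linear on each piece; and
4. $\mathcal X\subseteq\mathcal Y$.

We use the error bound of Hoffman (1952): the distance from a point to the solution set of a consistent linear system is at most a constant times its constraint violation, and the constant does not depend on the right-hand side.

For $w\in\mathcal W$ and $y\in\mathcal Y$, call the projection $\hat w$ of $w$ onto $\{w'\in\mathcal W:Ew'=y\}$ the *repair* of $w$. It is computed separately for each device and period. Hoffman's bound gives $\|\hat w-w\|\le\kappa\|Ew-y\|$ for a fixed $\kappa$. Hence
$$F(\hat w,z)\le F(w,z)+\Lambda\|Ew-y\|,\qquad \Lambda:=\kappa(L_P+\|A\|L_H).\tag{1}$$
In particular, $f$ is $\Lambda$-Lipschitz on $\mathcal Y$.

## 3 Sharp Analysis of the Basic pADM

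Given positive penalties $\rho_\tau$, Algorithm 1 of Brun et al. computes
$$(w^\tau,z^\tau)\ \text{ from }\ \min_{w\in\mathcal W,\,z\in\mathcal Z}\ F(w,z)+\rho_\tau\|Ew-y^{\tau-1}\|^2,\qquad x^\tau:=Ew^\tau,\tag{2}$$
$$y^\tau\ \text{ from }\ \min_{y\in\mathcal X}\ g(y)+\rho_\tau\|y-x^\tau\|_1.\tag{3}$$
The penalty in (2) is omitted when $\tau=1$. Theorem 1 removes the square root from all three of their estimates. Let $R:=\max_{\mathcal X}g-\min_{\mathcal X}g$ and $C_1:=R+\sqrt d\,\Lambda$.

**Theorem 1.** *Suppose that (2) is solved to stationarity and (3) to global optimality.*

1. *For every $\tau\ge2$,*
$$\|x^\tau-y^{\tau-1}\|\le\frac{\Lambda}{2\rho_\tau},\qquad \|y^\tau-y^{\tau-1}\|_1\le\frac{C_1}{\rho_\tau},\qquad \|x^{\tau+1}-x^\tau\|_1\le\frac{C_1}{\min\{\rho_\tau,\rho_{\tau+1}\}}.$$
2. *On some SCUC-ACOPF instance, $\|x^\tau-y^{\tau-1}\|\ge 3/(2\rho_\tau)$ whenever $\rho_\tau$ is sufficiently large.*
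3. *Let $\rho_\tau\to\infty$. The sequence $y^\tau$ converges for all instances and all choices of subproblem solutions if and only if $\sum_\tau1/\rho_\tau<\infty$.*

The first estimate is a constrained version of a familiar bound on proximal steps (see Atenas and Solodov 2026, Lemma 3.1). Part 3 shows that the Cauchy property asserted in the proof of Theorem 2 of Brun et al. can fail. Their theorem remains valid, because its proof needs only that the integer variables stop changing, which happens once $\rho_\tau>C_1$.

Proposition 1 shows that a guarantee on the quality of the schedule requires a change to the method.

**Proposition 1.** *Every $y\in\mathcal X$ extends to a partial optimum of (COPY). Moreover, there is an SCUC-ACOPF instance with nonconstant $\Phi$ on which, for every penalty schedule, each iterate $y^\tau$ is the unique maximizer of $\Phi$.*

## 4 A Branching pADM

The basic method always centers its penalty at the previous schedule. We instead keep a list of candidate centers. One pass through the subproblems then yields both a feasible solution and a lower bound near the chosen center.

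### 4.1 Subproblems and Lower Bounds

A *cell* is an axis-parallel cube with center $c$ and radius $\delta$, defined as half its Euclidean diameter. The root cell contains $\mathcal Y$ and has radius $\delta_0>0$. Splitting a cell halves all its sides and produces $2^d$ children, so cells of *level* $\ell$ have radius $\delta_\ell=2^{-\ell}\delta_0$.

To keep the device subproblems linear, let $\phi_\delta$ be the piecewise linear interpolant of $u\mapsto u^2$ at the points $0$ and $\pm2^i\delta/\sqrt d$, $i\ge0$. Define $\Gamma_\delta(s):=\sum_{i=1}^d\phi_\delta(s_i)$. This convex penalty is a multiple of $\|s\|_1$ near the origin, and it needs $O(\ell+1)$ linear pieces per coordinate at level $\ell$.

For a cell with a price vector $\lambda\in\mathbb R^d$, we compute
$$(w,z)\ \text{ from }\ \min_{w\in\mathcal W,\,z\in\mathcal Z}\ F(w,z)-\lambda^{\mathsf T}Ew+4\rho\|Ew-c\|^2,\qquad x:=Ew,\tag{4}$$
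$$y\ \text{ from }\ \min_{y\in\mathcal X}\ g(y)+\lambda^{\mathsf T}y+\rho\,\Gamma_\delta(y-x).\tag{5}$$
Problem (4) is problem (2) with penalty $4\rho$ and center $c+\lambda/(8\rho)$. Problem (5) is one MILP per device, with the same feasible region as (3). Exact solutions are not needed. We require only that **the global optimality errors in (4) and (5) sum to at most $\rho\delta^2/2$.**

From the solutions, define
$$s:=x-y,\qquad r:=\big(\|x-c\|^2+\|s\|^2\big)^{1/2},\qquad \beta:=F(w,z)+g(y)-\lambda^{\mathsf T}s+\rho(r^2-8\delta^2).\tag{6}$$
Lemma 1 shows that $\beta$ is a valid bound on the cell.

**Lemma 1.** *For all $x'\in\mathcal Y$ and $y'\in\mathcal X$,*
$$f(x')+g(y')-\lambda^{\mathsf T}(x'-y')\ \ge\ \beta+\rho\big(7\delta^2-4\|x'-c\|^2-3\|y'-c\|^2\big).$$
*In particular, $\Phi\ge\beta$ at every point of $\mathcal X$ in the cell.*

### 4.2 The Algorithm and Its Convergence

The method refines a cell when both solutions lie near its center or the penalty has reached a cap. Otherwise, it corrects the price.

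> **Algorithm 1: Branching pADM**
>
> **Input:** positive nondecreasing penalties $\rho_n\to\infty$ and a price radius $M>0$.
>
> Start the list with the root cell, with price $0$ and bound $-\infty$. For $k=1,2,\dots$:
>
> 1. Select a listed cell with the smallest bound, and call that bound $\mathrm{LB}_k$. Let $c,\delta,\lambda$ be its center, radius, and price.
> 2. Set $\rho:=\min\{\rho_n,M/\delta\}$, where $n$ is the largest number of times any one cell has been selected, including this selection.
> 3. Solve (4), then (5), and compute (6).
> 4. Repair $w$ toward $y$ to obtain a feasible point $(\hat w,z,y)$. The best such point so far is the *incumbent*, and its cost is $\mathrm{UB}_k$.
> 5. Raise the bound of the cell to $\beta$ if $\beta$ is larger.
> 6. If $r\le4\delta$ or $\rho=M/\delta$, replace the cell by its children, which inherit its price and bound. Otherwise, replace its price by the projection of $\lambda-\rho s/4$ onto $\{\lambda':\|\lambda'\|\le M\}$.

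Any divergent schedule can be used after passing to its running maxima. Theorem 2 replaces partial optimality by global optimality. Let
$$C_2:=4\Lambda+12M+\frac{(\Lambda+M)^2}{4M},\qquad n_\varepsilon:=\min\{n:\rho_n\ge2C_2M/\varepsilon\}.$$

**Theorem 2.** *Algorithm 1 satisfies $\mathrm{LB}_k\uparrow\Phi^*$ and $\mathrm{UB}_k\downarrow\Phi^*$. Every limit point of the incumbents is a global optimum of (COPY). For $0<\varepsilon\le C_2\delta_0$, we have $\mathrm{UB}_k-\mathrm{LB}_k\le\varepsilon$ whenever*
$$k>2n_\varepsilon(2C_2\delta_0/\varepsilon)^d.$$

For geometric penalties, this count is $O(\varepsilon^{-d}\log(1/\varepsilon))$. It is within a logarithmic factor of the order in Sun et al. (2024), and both blocks remain decomposed.

Brun et al. note that solving the AC subproblems globally may be impractical. Corollary 1 removes this requirement at the cost of a larger $d$. Write $\underline\rho:=\min\{\rho_1,M/\delta_0\}$, which bounds every penalty from below.

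**Corollary 1.** *In SCUC-ACOPF, add the voltage magnitudes, angles, transformer controls, and DC line flows to the copied variables. If $\underline\rho$ exceeds a constant that depends only on the instance, then Theorem 2 holds, with the corresponding $d$ and $\Lambda$, when (4) is solved only to stationarity.*

## 5 Linear Convergence to a Global Optimum

### 5.1 Regular Instances

For $(a,b)\in\mathbb R^d\times\mathbb R^m$, perturb an instance by replacing $g(y)$ with $g(y)+a^{\mathsf T}y$ and $H(Aw,z)$ with $H(Aw+b,z)$. The vector $a$ changes the linear costs, and $b$ adds fixed nodal loads and fixed shunt admittances. This family is slightly larger than the original model, which does not price reactive output or shunt steps. The decomposition, Assumption 1, and the constant $\Lambda$ are all preserved.

Let $V(a,b)$ be the perturbed optimal value. We call an instance *regular* if, near $(a,b)=(0,0)$, the function $V$ is twice continuously differentiable and an optimal $w$ can be selected continuously.

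**Proposition 2.** *For any instance, the perturbed instance is regular for all $(a,b)$ outside a closed set of Lebesgue measure zero.*

Thus an arbitrarily small random perturbation with a density is regular with probability one. Regularity does not require $f$ or $g$ to be smooth at the solution, or the multipliers of the copy constraints to be unique. Theorem 3 is our main result.

**Theorem 3.** *Let the instance be regular and let $M>\Lambda$. For every admissible penalty schedule, the penalties used by Algorithm 1 remain bounded, and there are constants $C,Q>0$ such that*
$$\mathrm{UB}_k-\mathrm{LB}_k\le C\,2^{-k/Q}\qquad\text{for all }k\ge2.$$
*The incumbent schedules converge R-linearly to the unique globally optimal schedule, and their integer variables are optimal after finitely many iterations.*

The only information about the instance used to set the parameters is an upper bound on $\Lambda$. The central step of the proof is an error bound: when a cell is split and its children remain candidates, its price lies within $O(\rho\delta)$ of an optimal multiplier. The children then need only boundedly many price corrections, and only boundedly many cells are selected at each level.

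### 5.2 A Matching Lower Bound

Consider deterministic methods that access the network cost of one period only through *queries*. A query adds any convex function of the copied variables to that cost and returns a global minimizer and the optimal value. This covers prices, penalties, and bound constraints. All other data are known to the method. A lower bound is *certified* if it is valid for every instance satisfying Assumption 1, with the given Lipschitz constants, that is consistent with the answers.

**Theorem 4.** *For every even $d$, there is a regular two-period instance satisfying Assumption 1 on which certifying a gap of $\varepsilon\in(0,1/8)$ requires at least*
$$\frac1{20}\Big(\frac43\Big)^{d/4}\log_2\frac1{8\varepsilon}$$
*queries.*

Hence neither the logarithmic dependence on $\varepsilon$ nor an exponential dependence on $d$ can be avoided under Assumption 1. We do not claim that this particular instance comes from an AC network.

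## 6 Conclusion

The basic pADM reconciles its two blocks at the sharp rate $1/\rho$, but the schedule on which they agree can be the worst one. With prices and branching on the penalty centers, the same decomposition yields certified global optima on every instance and linear convergence on almost every perturbed instance. It remains open whether network structure can reduce the dependence on dimension enough to make these certificates practical.

## References

Adjiman CS, Dallwig S, Floudas CA, Neumaier A (1998) A global optimization method, αBB, for general twice-differentiable constrained NLPs, I. *Comput. Chem. Eng.* 22.

Ahmed S, Cabral FG, Freitas Paulo da Costa B (2022) Stochastic Lipschitz dynamic programming. *Math. Program.* 191.

Atenas F, Solodov M (2026) Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity. arXiv:2611.35197.

Brun M, Lee T, Lauinger D, Chen X, Sun XA (2025) Alternating methods for large-scale AC optimal power flow with unit commitment. arXiv:2505.06211.

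Carøe CC, Schultz R (1999) Dual decomposition in stochastic integer programming. *Oper. Res. Lett.* 24.

Drusvyatskiy D, Ioffe AD, Lewis AS (2016) Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26.

Du K, Kearfott RB (1994) The cluster problem in multivariate global optimization. *J. Global Optim.* 5.

Dür M, Horst R (1997) Lagrange duality and partitioning techniques in nonconvex global optimization. *J. Optim. Theory Appl.* 95.

Dym N (2020) Quasi branch and bound for smooth global optimization. arXiv:2005.13728.

Geißler B, Morsi A, Schewe L, Schmidt M (2017) Penalty alternating direction methods for mixed-integer optimization: A new view on feasibility pumps. *SIAM J. Optim.* 27.

Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. *J. Res. Natl. Bur. Stand.* 49.

Kanzow C, Lapucci M (2023) Inexact penalty decomposition methods for optimization problems with geometric constraints. arXiv:2210.05379.

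Liu J, Laird CD, Scott JK, Watson JP, Castillo A (2019) Global solution strategies for the network-constrained unit commitment problem with AC transmission constraints. *IEEE Trans. Power Syst.* 34.

Robertson D, Cheng P, Scott JK (2025) On the convergence order of value function relaxations used in decomposition-based global optimization of nonconvex stochastic programs. *J. Global Optim.*

Rockafellar RT (1970) *Convex Analysis*. Princeton University Press.

Rockafellar RT (1974) Augmented Lagrange multiplier functions and duality in nonconvex programming. *SIAM J. Control* 12.

Sun K, Sun M, Yin W (2024) Decomposition methods for global solution of mixed-integer linear programs. *SIAM J. Optim.* 34. arXiv:2102.11980.

Sun K, Sun XA (2023) A two-level distributed algorithm for nonconvex constrained optimization. *Comput. Optim. Appl.* 84. arXiv:1902.07654.

van den Dries L, Miller C (1996) Geometric categories and o-minimal structures. *Duke Math. J.* 84.

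Yuan G (2025) ADMM for nonconvex optimization under minimal continuity assumption. *ICLR*. arXiv:2405.03233.

Zhang S, Sun XA (2022) Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Math. Program.* 196.

Zhao X, Luh PB, Wang J (1999) Surrogate gradient algorithm for Lagrangian relaxation. *J. Optim. Theory Appl.* 100.

## A Appendix

Section A.1 checks Assumption 1, and Section A.2 constructs two examples. Section A.3 develops the lemmas behind the linear rate. Section A.4 proves the results stated in the body.

### A.1 Verification of Assumption 1

This section uses the notation of Brun et al. The set $\mathcal W$ is the product of their polytopes $\mathcal Y^{\rm uc}_{jt}$ and $\mathcal Y^{\rm sh}_{jt}$, and $P=\sum_tC^{\rm res}_t$ is convex and piecewise linear.

Represent each angle by a point on the unit circle and each phase shift interval by a closed arc. The branch flows become rational functions whose denominators are powers of the positive tap ratios. Thus $\mathcal Z$ is a continuous semialgebraic image of a compact semialgebraic set.

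Next, substitute the expressions for the shunt flows, which are linear in the shunt steps for fixed voltages. For fixed $z$, the balance and contingency penalties are convex Lipschitz functions of affine expressions in $Aw$, with coefficients bounded uniformly in $z$. The branch penalties depend only on $z$. All these terms are continuous and semialgebraic.

Finally, $u^{\rm on}$ determines $u^{\rm su}$ and $u^{\rm sd}$. Fixing $(u^{\rm on},u^{\rm sh})$ therefore leaves a polytope of device decisions, on which the device cost is a convex piecewise linear function of $p^{\rm tot}$. Projecting onto the copied variables gives property 3. Property 4 is their Lemma 1.

### A.2 Two Single-Bus Instances

Take one bus with balance penalty coefficient 1 and no branches, shunts, reserves, or reactive power. There are two must-run devices:

- A cost-free producer has output limits $0\le p_t\le u^{\rm on}_t$. It starts up in period 1 with a nonbinding startup ramp limit, and its ordinary ramp rates are zero. Its schedules are therefore the constant outputs $p\in[0,1]$.
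- A consumer with nonbinding ramp limits withdraws a prescribed demand times its on-status. Its utility is constant on $\mathcal X$, and we omit it.

A *light* period has length 1 and demand 0. A *heavy* period has length 3 and demand 2.

Suppose the previous schedule has output $p$. In a light period, (2) returns the output $\max\{0,p-1/(2\rho_\tau)\}$, and it returns $0$ in the unpenalized first iteration. In a heavy period with large $\rho_\tau$, the first estimate of Theorem 1 keeps the relaxed withdrawal above 1. The balance term is then linear, and (2) returns $\min\{1,p+3/(2\rho_\tau)\}$. Step (3) may return any median of the period outputs.

*Instance I* has two light periods and one heavy period. *Instance II* has one of each.

### A.3 Technical Lemmas

In this section the instance is regular. The letter $C$ denotes constants that depend only on the instance, $M$, and $\underline\rho$, and it may change from line to line. For a vector $\bar\lambda$, define the *excess*
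$$\mathcal E(x,y):=f(x)+g(y)-\bar\lambda^{\mathsf T}(x-y)-\Phi^*,\qquad (x,y)\in\mathcal Y\times\mathcal X.$$
Lemma A.1 constructs a set of optimal multipliers. It bounds the excess from below and shows that certain residuals can be produced with little excess.

**Lemma A.1.** *The function $\Phi$ has a unique minimizer $y^*$. There are a closed convex set $\mathcal M$, containing a point $\lambda^0$ with $\|\lambda^0\|\le\Lambda$, and constants $\alpha,K,\eta>0$ such that the following hold for all $\bar\lambda\in\mathcal M$ with $\|\bar\lambda\|\le3M$.*

1. *On $\mathcal Y\times\mathcal X$, we have $\mathcal E(x,y)\ge\alpha\|y-y^*\|^2-K\|x-y\|^2$.*
2. *Let $\nu$ be a unit normal to $\mathcal M$ at $\bar\lambda$. Suppose that $\rho\ge\underline\rho$, $(x,y)\in\mathcal Y\times\mathcal X$, and $h,\Theta>0$ satisfy*
$$\|x-y\|\le h,\qquad \max\{\mathcal E(x,y),\rho h^2\}\le\Theta,\qquad\rho\Theta\le\eta.$$
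*Then some $(x',y')\in\mathcal Y\times\mathcal X$ satisfies*
$$x'-y'=h\nu,\qquad\mathcal E(x',y')\le C\Theta,\qquad\rho\|y'-y\|^2\le C\Theta.$$

*Proof.* Let $N(u):=\min_{z\in\mathcal Z}H(u,z)$, so that
$$V(a,b)=\min\{P(w)+N(Aw+b)+g(y)+a^{\mathsf T}y: w\in\mathcal W,\ y=Ew\in\mathcal X\}.$$
If $y$ is optimal at $(a,b)$, then $a'\mapsto V(a',b)-a'^{\mathsf T}y$ is maximized at $a$. Near the origin, the optimal schedule is therefore unique and equals $\nabla_aV(a,b)$.

Let $\xi(a,b)=(w(a,b),y(a,b))$ be the continuous optimal selection. Write $\xi^*=(w^*,y^*)$ for its value at the origin and $\mathcal X^*$ for the piece containing $y^*$. Put $\mu:=\nabla_bV(0,0)$. Since $V$ is $L_H$-Lipschitz in $b$, we have $\|\mu\|\le L_H$.

*Step 1: the multiplier set.* For $\xi=(w,y)$, let $D\xi:=Ew-y$. Define the polyhedral convex function
$$G(\xi):=P(w)+g(y)-P(w^*)-g(y^*)+\mu^{\mathsf T}A(w-w^*)$$
on $\mathcal W\times\mathcal X^*$, with $G=+\infty$ elsewhere.

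Take $\xi$ in this domain with $D\xi=0$, and put $b=A(w^*-w)$. Using $\xi$ as a candidate for $V(0,b)$ gives
$$G(\xi)\ge V(0,b)-\Phi^*-\mu^{\mathsf T}b\ge-C\|\xi-\xi^*\|^2,$$
where the last inequality holds for $\xi$ near $\xi^*$. Because $G$ is convex and $G(\xi^*)=0$, it follows that $G\ge0$ on $\ker D$.

The function $\pi(s):=\min\{G(\xi):D\xi=s\}$ is thus polyhedral and convex, with $\pi(0)=0$. Set $\mathcal M:=\partial\pi(0)$. Repairing $w$ changes $G$ by at most $\Lambda\|D\xi\|$, so $\pi(s)\ge-\Lambda\|s\|$. Hence $0$ minimizes $\pi+\Lambda\|\cdot\|$, and the subdifferential sum rule supplies $\lambda^0$.

We will use two polyhedral facts. First, $\{D\xi=s,\ G(\xi)\le\gamma\}$ is a linear system whose matrix does not depend on $(s,\gamma)$, so a single Hoffman constant serves all such systems. Second, near a point where it is finite, the increment of a polyhedral convex function equals its directional derivative. That derivative is the support function of the subdifferential (Rockafellar 1970, Theorem 23.10). For all sufficiently small $s,\zeta,\zeta'$, this gives
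$$\pi(s)=\sup_{\lambda\in\mathcal M}\lambda^{\mathsf T}s,\qquad G(\xi^*+\zeta+\zeta')\le G(\xi^*+\zeta)+G(\xi^*+\zeta').\tag{A.1}$$

*Step 2: comparing the excess with $V$.* We claim that there is $\eta_0>0$ such that
$$V(a,b)-\Phi^*-a^{\mathsf T}y-\mu^{\mathsf T}b\le\mathcal E(x,y)+C(\|a\|+h)h\tag{A.2}$$
whenever $x\in\mathcal Y$, $y\in\mathcal X^*$, $\|a\|\le\eta_0$, and $\max\{\|x-y\|,\|b\|\}\le h\le\eta_0$.

Choose $w$ attaining $f(x)$, and put $\xi=(w,y)$ and $s=x-y$. Consider the system
$$D\tilde\xi=0,\qquad G(\tilde\xi)\le G(\xi)-\bar\lambda^{\mathsf T}s.$$
It is solved by $\xi^*$, because $G(\xi)\ge\pi(s)\ge\bar\lambda^{\mathsf T}s$. The point $\xi$ violates it by at most $Ch$. It therefore has a solution $\tilde\xi=(\tilde w,\tilde y)$ within $Ch$ of $\xi$.

Put $\tilde b=A(w-\tilde w)$, so that $A\tilde w+\tilde b=Aw$. Using $\tilde\xi$ as a candidate for $V(a,\tilde b)$ gives
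$$V(a,\tilde b)-\Phi^*-a^{\mathsf T}\tilde y-\mu^{\mathsf T}\tilde b\le\mathcal E(x,y).$$
Replacing $\tilde y$ by $y$ changes the left side by at most $C\|a\|h$. Replacing $\tilde b$ by $b$ changes it by at most $C(\|a\|+h)h$, since $\|\nabla_bV-\mu\|\le C(\|a\|+h)$ on the segment between them. This proves (A.2).

*Step 3: proof of part 1.* Suppose first that $y\in\mathcal X^*$ and $\|s\|\le\eta_0$. Apply (A.2) with $b=0$ and $h=\|s\|$, and expand $V(a,0)$ at the origin:
$$\mathcal E(x,y)\ge a^{\mathsf T}(y^*-y)-C\|a\|^2-C\|s\|^2.$$
As $\mathcal X$ is bounded, we may take $a=\sigma(y^*-y)$ for a small fixed $\sigma>0$, which gives the claim for these pairs.

For all pairs, (1) gives $\mathcal E(x,y)\ge\Phi(y)-\Phi^*-(\Lambda+3M)\|s\|$. On the compact set $\mathcal X\setminus\mathcal X^*$, the difference $\Phi-\Phi^*$ is bounded below by a positive constant. After decreasing $\alpha$, the claim therefore also holds for $y\notin\mathcal X^*$ and small $\|s\|$. All remaining pairs have $\|s\|$ bounded away from zero, and they are covered by increasing $K$.

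*Step 4: proof of part 2.* Since $\rho\ge\underline\rho$, both $h$ and $\Theta$ are uniformly small when $\eta$ is small, and $h^2\le C\Theta$. Part 1 then places $y$ in $\mathcal X^*$.

By (A.1) and the normality of $\nu$, we have $\pi(h\nu)=h\bar\lambda^{\mathsf T}\nu$. Hoffman's bound at $\xi^*$ now gives $\zeta=(\zeta_w,\zeta_y)$ with
$$D\zeta=h\nu,\qquad G(\xi^*+\zeta)\le h\bar\lambda^{\mathsf T}\nu,\qquad\|\zeta\|\le Ch.$$
Set $b:=A\zeta_w$ and $\varphi(a):=V(a,b)-\Phi^*-a^{\mathsf T}y-\mu^{\mathsf T}b$. Taylor's theorem gives $\varphi(0)\ge-C\Theta$. Inequality (A.2), with $Ch$ in place of $h$, and Young's inequality give
$$\varphi(a)\le C\Theta+\frac{\|a\|^2}{4\rho}\qquad\text{for }\|a\|\le\eta_0.$$

Let $a$ maximize $\varphi(a)-\|a\|^2/(2\rho)$ on this ball. Comparison with the value at $0$ shows that $\|a\|^2\le C\rho\Theta\le C\eta$. For small $\eta$ the maximizer is interior, so
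$$y(a,b)-y=\nabla\varphi(a)=a/\rho.$$

Define $(w',y'):=\xi(a,b)+\zeta$ and $x':=Ew'$. Then $x'-y'=h\nu$, and
$$\rho\|y'-y\|^2\le2\|a\|^2/\rho+C\rho h^2\le C\Theta.$$
By continuity, $\xi(a,b)$ is close to $\xi^*$. Thus (A.1) gives $G(w',y')\le G(\xi(a,b))+h\bar\lambda^{\mathsf T}\nu<\infty$, and in particular $(w',y')\in\mathcal W\times\mathcal X^*$. Combining this inequality with $Aw'=Aw(a,b)+b$ yields
$$\mathcal E(x',y')\le V(a,b)-a^{\mathsf T}y(a,b)-\mu^{\mathsf T}b-\Phi^*=\varphi(a)-\|a\|^2/\rho\le C\Theta.\qquad\square$$

Call an iteration of Algorithm 1 *live* if $\beta\le\Phi^*$. Since $F(w,z)\ge f(x)$, definition (6) gives, in every iteration,
$$\beta-\Phi^*\ge\mathcal E(x,y)-(\lambda-\bar\lambda)^{\mathsf T}s+\rho(r^2-8\delta^2).\tag{A.3}$$
Let $\mathcal M':=\{\lambda\in\mathcal M:\|\lambda\|\le M\}$. Lemma A.2 is the error bound for prices.

**Lemma A.2.** *Let $M>\Lambda$. There is a constant $C_3$ such that $\operatorname{dist}(\lambda,\mathcal M')\le C_3\rho\delta$ in every live iteration that splits its cell.*

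*Proof.* Let $\bar\lambda$ be the projection of $\lambda$ onto $\mathcal M$, and put $e:=\|\lambda-\bar\lambda\|$. Then $e\le\|\lambda-\lambda^0\|\le2M$ and $\|\bar\lambda\|\le3M$.

We first show that $e\le C\rho\delta$. Because $e\le2M$, this is immediate when $\rho\delta$ exceeds any fixed positive threshold. We may therefore assume that $e>0$ and that $\rho\delta$ lies below a threshold, smaller than $M$, to be fixed below. The split then implies $r\le4\delta$. As the iteration is live, (A.3) gives
$$\mathcal E(x,y)\le4e\delta+8\rho\delta^2.\tag{A.4}$$

For a constant $\omega\ge4$, set
$$\nu=(\lambda-\bar\lambda)/e,\qquad h=\omega\delta,\qquad\Theta=4e\delta+\rho h^2.$$
We have $\rho\Theta\le8M\rho\delta+\omega^2(\rho\delta)^2$. Part 2 of Lemma A.1 therefore applies once the threshold is small enough in terms of $\omega$. Let $(x',y')$ be the pair it provides. Since $\|y-c\|\le2h$, both $\rho\|x'-c\|^2$ and $\rho\|y'-c\|^2$ are at most $C\Theta$.

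Apply Lemma 1 at $(x',y')$, followed by (A.3) and part 1 of Lemma A.1:
$$\mathcal E(x',y')-eh\ \ge\ \beta-\Phi^*-C\Theta\ \ge\ -Kh^2-4e\delta-8\rho\delta^2-C\Theta.$$
Hence $eh\le C'\Theta$ for a constant $C'$ that does not depend on $\omega$. Equivalently,
$$\omega e\le4C'e+C'\omega^2\rho\delta.$$
Choose $\omega=\max\{4,8C'\}$, and then fix the threshold. This gives $e\le2C'\omega\rho\delta$.

To pass to $\mathcal M'$, put $\sigma=e/(e+M-\Lambda)$. The point $(1-\sigma)\bar\lambda+\sigma\lambda^0\in\mathcal M$ has norm at most $(1-\sigma)(M+e)+\sigma\Lambda=M$. Its distance from $\lambda$ is at most $e+2M\sigma\le\big(1+\frac{2M}{M-\Lambda}\big)e$. $\square$

### A.4 Proofs of Results

#### Proof of Theorem 1

Fix $\tau\ge2$. With $z=z^\tau$ held fixed, problem (2) is convex, and its KKT conditions are among those of the full subproblem. Thus $w^\tau$ minimizes it. Let $\hat w$ be the repair of $w^\tau$ toward $y^{\tau-1}$. Comparing $w^\tau$ with $w^\tau+\sigma(\hat w-w^\tau)$ for $\sigma\in(0,1]$, and using convexity and (1), gives
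$$\rho_\tau(2\sigma-\sigma^2)\|x^\tau-y^{\tau-1}\|^2\le\sigma\Lambda\|x^\tau-y^{\tau-1}\|.$$
Dividing by $\sigma$ and letting $\sigma\downarrow0$ proves the first estimate. Comparing $y^\tau$ with $y^{\tau-1}$ in (3) gives
$$\|y^\tau-x^\tau\|_1\le\frac R{\rho_\tau}+\|y^{\tau-1}-x^\tau\|_1\le\frac{R+\sqrt d\,\Lambda/2}{\rho_\tau}.$$
The other two estimates follow from the triangle inequality.

For part 2, use Instance I. By induction, both light periods have output $0$ in every iteration, so the median is always $p=0$. For large $\rho_\tau$, the output in the heavy period is $3/(2\rho_\tau)$.

For part 3, summability and the second estimate make $y^\tau$ a Cauchy sequence. Conversely, let $\sum_\tau1/\rho_\tau=\infty$ and use Instance II. For large $\tau$, both $\max\{0,p-1/(2\rho_\tau)\}$ and $\min\{1,p+3/(2\rho_\tau)\}$ solve (3). Choose the larger value until $p=1$, then the smaller until $p=0$, and repeat. Every phase ends because the series diverges, so $y^\tau$ does not converge. $\square$

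#### Proof of Proposition 1

Given $y\in\mathcal X$, let $(w,z)$ attain $f(y)$. With $y$ fixed, this choice is optimal. With $(w,z)$ fixed, $y$ is the only feasible schedule. Hence $(w,z,y)$ is a partial optimum.

In Instance I, $\Phi=2p+3(2-p)=6-p$ on $[0,1]$. The preceding proof shows that every iterate has $p=0$, whatever the penalties. $\square$

#### Proof of Lemma 1

With $\Delta=\delta/\sqrt d$, we have $\phi_\delta(u)=\Delta u\le u^2+\Delta^2/4$ on $[0,\Delta]$. On each later interval $[v,2v]$, we have $\phi_\delta(u)=3vu-2v^2=\frac98u^2-\frac18(3u-4v)^2$. Since chords lie above the parabola,
$$\|s\|^2\le\Gamma_\delta(s)\le\tfrac98\|s\|^2+\tfrac14\delta^2\qquad\text{for all }s.$$
Adding the approximate optimality inequalities for (4) and (5) gives
$$\begin{aligned}&f(x')+g(y')-\lambda^{\mathsf T}(x'-y')+4\rho\|x'-c\|^2+\rho\Gamma_\delta(y'-x)\\&\qquad\ge F(w,z)+g(y)-\lambda^{\mathsf T}s+4\rho\|x-c\|^2+\rho\|s\|^2-\tfrac12\rho\delta^2.\end{aligned}$$
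Substituting $\Gamma_\delta(y'-x)\le3\|y'-c\|^2+3\|x-c\|^2+\delta^2/2$ yields the stated inequality. For the last assertion, take $x'=y'$ in the cell, so that $\|y'-c\|\le\delta$. $\square$

#### Proof of Theorem 2

The listed cells always cover $\mathcal X$, and their bounds are valid by Lemma 1. Hence $\mathrm{LB}_k\le\Phi^*\le\mathrm{UB}_k$. Both sequences are monotone by construction.

By (1) and (6), every iteration satisfies
$$\mathrm{UB}_k-\beta\le(\Lambda+M)r-\rho r^2+8\rho\delta^2.$$
Recall that $\rho\le M/\delta$. If $r\le4\delta$, the right side is at most $(4\Lambda+12M)\delta$. If $\rho=M/\delta$, maximizing over $r$ bounds it by $\big((\Lambda+M)^2/(4M)+8M\big)\delta$. Thus $\mathrm{UB}_k-\beta\le C_2\delta$ at every split. Children inherit a bound of at least $\beta$, so
$$\mathrm{UB}_k-\mathrm{LB}_k\le C_2\delta_\ell\quad\text{once a cell of level greater than $\ell$ has been selected.}\tag{A.5}$$

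A cell selected for the $i$th time has $n\ge i$, so it is split at the latest when $\rho_i\ge M/\delta$. In particular, each cell is selected finitely often.

Let $\ell$ be the first level with $C_2\delta_\ell\le\varepsilon$. Then $\delta_\ell>\varepsilon/(2C_2)$. There are at most $2\cdot2^{d\ell}\le2(2C_2\delta_0/\varepsilon)^d$ cells of level at most $\ell$, and each is selected at most $n_\varepsilon$ times. The iteration bound follows from (A.5), and so the gap tends to zero. The feasible set of (COPY) is compact and its objective is continuous, so all limit points of the incumbents are optimal. $\square$

#### Proof of Corollary 1

Restrict the angles to $[-\pi,\pi]$ and keep one real flow variable per DC line. Neither step loses any solution. The added variables then range over a box. Append them to $w$, and let their copies range over the same box at zero cost, which adds only scalar problems to (5).

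Substituting the flow equations eliminates $z$ and gives $F=P(w)+\Psi(\gamma(Ew))$, where $\Psi$ is convex and Lipschitz and $\gamma$ is smooth near $\mathcal Y$. The function $F$ is Lipschitz on the enlarged polytope, so (1) holds with a new $\Lambda$. The proofs of Lemma 1 and Theorem 2 use only continuity of $F$ and inequality (1), and hence still apply.

Let $\sigma$ be the product of the Lipschitz constants of $\Psi$ and of $\nabla\gamma$ on $\mathcal Y$. The function $\Psi$ is a supremum of affine functions whose slopes are bounded by its Lipschitz constant. Therefore $\Psi(\gamma(x))+\frac\sigma2\|x\|^2$ is a supremum of convex functions on $\mathcal Y$. If $\underline\rho\ge\sigma/8$, problem (4) is convex, and its stationary points are global minimizers. $\square$

#### Proof of Proposition 2

By the Tarski–Seidenberg theorem, $V$ and the graph of the optimal solution map are semialgebraic. We use two standard facts (van den Dries and Miller 1996, Section 4). A semialgebraic map with nonempty set values has a semialgebraic selection. A semialgebraic function on Euclidean space is twice continuously differentiable outside a closed semialgebraic set of lower dimension.

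Apply the second fact to $V$ and to a selection of the optimal $w$. The value function of the instance perturbed by $(a,b)$ is a translate of $V$, so that instance is regular whenever $(a,b)$ avoids the two exceptional sets. $\square$

#### Proof of Theorem 3

A selected cell has bound at most $\Phi^*$. Consequently, every iteration on a cell, except possibly the last, is live and does not split it. Likewise, every selected cell other than the root was created in a live iteration.

*Price steps make progress.* Consider a live iteration that does not split its cell and has $\rho\ge4K$. Let $\bar\lambda$ be the projection of $\lambda$ onto $\mathcal M'$. Since $r>4\delta$ and $\|s\|\le r$, inequality (A.3) and part 1 of Lemma A.1 give
$$(\lambda-\bar\lambda)^{\mathsf T}s\ge\rho r^2/2-Kr^2\ge\rho r^2/4.$$
Projection onto the ball is nonexpansive and fixes $\bar\lambda$. The new price $\lambda^+$ therefore satisfies
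$$\operatorname{dist}(\lambda^+,\mathcal M')^2\le\|\lambda-\bar\lambda\|^2-\frac{\rho^2r^2}8+\frac{\rho^2\|s\|^2}{16}\le\operatorname{dist}(\lambda,\mathcal M')^2-\rho^2\delta^2.\tag{A.6}$$

*The penalties are bounded.* Suppose that the counter $n$ is unbounded. Then $\rho_n\ge4K$ after some iteration $k_0$. Consider a selected cell that was created after $k_0$ and has radius $\delta\le M/(4K)$. Let $\rho'$ be the penalty at which its parent was split.

Every iteration on this cell has $\rho\ge\max\{4K,\rho'\}$. By Lemma A.2, its initial price is within $2C_3\rho'\delta$ of $\mathcal M'$. By (A.6), the cell is selected at most $4C_3^2+1$ times. Only finitely many other cells are selected, each finitely often. This contradicts the unboundedness of $n$. Hence $n\le\bar n$ and $\rho\le\rho_{\bar n}$ throughout, for some $\bar n$.

*Each level needs boundedly many iterations.* Consider a live iteration that splits a cell of radius $\delta<M/\rho_{\bar n}$. It must have $r\le4\delta$. Let $\bar\lambda$ be the projection of $\lambda$ onto $\mathcal M'$. By (A.3) and Lemmas A.1 and A.2,
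$$\alpha\|y-y^*\|^2\le\big(16K+4C_3\rho_{\bar n}+8\rho_{\bar n}\big)\delta^2.$$
Since $\|y-c\|\le8\delta$, the center $c$ lies within a fixed multiple of $\delta$ from $y^*$.

The centers at one level lie on a grid of spacing $2\delta/\sqrt d$, so the number of such cells is bounded independently of the level. Each has $2^d$ children, and each child is selected at most $\bar n$ times. After including the finitely many coarser levels, we obtain a constant $Q$ that bounds the number of iterations at every level.

Among the first $k$ iterations, one must therefore select a cell of level at least $k/Q-1$. The gap estimate follows from (A.5), with $C$ enlarged to cover the first few indices $k\ge2$.

Finally, part 1 of Lemma A.1 with $x=y$ shows that the incumbent schedule satisfies $\alpha\|y-y^*\|^2\le\mathrm{UB}_k-\mathrm{LB}_k$. It thus converges R-linearly, and its integer coordinates agree with those of $y^*$ once the gap is below $\alpha$. $\square$

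#### Proof of Theorem 4

Let $\mathcal Z=[-1,1]^{d/2}$, $\mathcal W=\mathcal Z\times\mathcal Z$, and $\mathcal X=\{(u,u):u\in\mathcal Z\}$. Take $E=A=I$, $P=0$, $g=0$, and
$$H(w,z)=\psi(w_1)+\|z\|^2-2z^{\mathsf T}w_2,\qquad\psi(u):=\max_{v\in\mathcal Z}\big(4v^{\mathsf T}u-2\|v\|^2\big).$$
Then $f(x)=2\|x_1\|^2-\|x_2\|^2$, so $\Phi(u,u)=\|u\|^2$ and $\Phi^*=0$. Under small perturbations, the minimizer stays near the origin, where the objective is a strictly convex quadratic. The minimizer is then affine in $(a,b)$ and $V$ is quadratic, so the instance is regular.

Let $S$ be the set of minimizers returned by the queries to the first-period cost $\psi$. It is nonempty, since no finite bound can be certified without a query. Define
$$\tilde\psi(u):=\max_{v\in S}\big(4v^{\mathsf T}u-2\|v\|^2\big)=2\|u\|^2-2\operatorname{dist}(u,S)^2.$$
Suppose a query with convex function $q$ returned $v$. By first-order optimality, $v$ minimizes $4v^{\mathsf T}u-2\|v\|^2+q(u)$ over $u\in\mathcal Z$. The function $\tilde\psi$ dominates this affine term and equals $\psi$ at $v$. Thus $v$ also minimizes $\tilde\psi+q$, with the same value.

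Replacing $\psi$ by $\tilde\psi$ therefore preserves all answers, as well as Assumption 1 and its constants. A certified gap of $\varepsilon$ requires a lower bound of at least $-\varepsilon$ that is also valid for this second instance. Hence
$$\|u\|^2-2\operatorname{dist}(u,S)^2\ge-\varepsilon\qquad\text{for all }u\in\mathcal Z.$$

Take $\varrho=32^{-i}$ with an integer $i\ge0$ and $\varrho^2\ge8\varepsilon$. Every $u$ in the shell $\varrho/2\le\|u\|\le\varrho$ has $\varepsilon\le\|u\|^2/2$. It is therefore within $\frac{\sqrt3}2\|u\|$ of a point of $S$, and the norm of that point lies in $(\varrho/16,2\varrho)$.

The shell has at least half the volume of the ball of radius $\varrho$ in $\mathbb R^{d/2}$. Covering it by balls of radius $\frac{\sqrt3}2\varrho$ requires at least $\frac12(4/3)^{d/4}$ points. The intervals $(\varrho/16,2\varrho)$ are disjoint for different $i$, and at least $\frac1{10}\log_2\frac1{8\varepsilon}$ values of $i$ are admissible. Multiplying these two counts gives the stated bound on $|S|$, and hence on the number of queries. $\square$
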